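\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\nR}{\nabla\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Complexity of the explicit-implicit Armijo algorithm:\\ a short proof by sorting the steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensaid \cite{Bensaid} bounds the length of the iterates of an explicit-implicit Armijo algorithm on analytic functions and deduces an $\mathcal{O}(\eps^{-1})$ complexity. We give a short proof of this bound. When the steps are sorted by their distance to the critical values, the main term becomes a single telescoping sum. The trajectory is neither cut into pieces nor perturbed, and the only non-elementary input is the local \L{}ojasiewicz inequality. The proof also corrects the error term of the original estimate, and shows that this term disappears for a suitable desingularizing function.
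\end{abstract}

\section{Introduction}

Training a neural network means minimizing a non-convex function $\R:\Rb^N\to\Rb$ that is bounded below. A realistic goal is to approach the set $\mathcal{C}$ of its critical points. An optimizer is then judged by the number of iterations it takes to reach $\|\nR(\theta_n)\|\le\eps$. Given a starting point $\theta_0$, we write
\[
\mathcal{S}=\{\theta:\R(\theta)\le\R(\theta_0)\},\qquad \Delta=\R(\theta_0)-\inf\R .
\]

\paragraph{Armijo-like algorithms}~\\
For a gradient step $\theta_{k+1}=\theta_k-\eta_k\nR(\theta_k)$ with $\eta_k>0$, denote the length and the decrease by
\[
\ell_k=\|\theta_{k+1}-\theta_k\|=\eta_k\|\nR(\theta_k)\|,\qquad w_k=\R(\theta_k)-\R(\theta_{k+1}).
\]
Fix $\lambda\in(0,1)$. Armijo's rule \cite{Armijo} accepts the step when
\begin{equation}\label{armijo}
w_k\ge\lambda\ell_k\|\nR(\theta_k)\|=\lambda\ell_k^2/\eta_k .
\end{equation}
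The explicit-implicit Armijo algorithm (EIA) of \cite{Bensaid} tests the gradient at both ends:
\begin{equation}\label{eia}
w_k\ge\lambda\ell_k\max\{\|\nR(\theta_k)\|,\|\nR(\theta_{k+1})\|\}.
\end{equation}
The time step is found by backtracking with memory, with parameters $f_1,f_2>1$. The first trial is $\eta_{init}$ if $k=0$ and $f_2\eta_{k-1}$ otherwise, and it is divided by $f_1$ until it is accepted. We let the algorithm run forever, so the sequence becomes constant if it hits $\mathcal{C}$.

\paragraph{Analytic functions}~\\
We use analyticity only through the following classical result.

\begin{theorem}[\cite{Loj}]\label{loj}
Let $x$ be a critical point of a real analytic function $\R$. There are $c>0$ and $\alpha\in(0,\frac12]$ such that $|\R(\theta)-\R(x)|^{1-\alpha}\le c\|\nR(\theta)\|$ for all $\theta$ in an open neighborhood of $x$.
\end{theorem}

For a compact set $K$ that meets $\mathcal{C}$, put
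\[
V=\R(\mathcal{C}\cap K),\qquad s=\#V,\qquad \rho(t)=\dist(t,V).
\]

\begin{definition}
A function $\psi:[0,\infty)\to[0,\infty)$ is \emph{desingularizing} on $K$ if it is increasing, concave, differentiable on $(0,\infty)$, and
\begin{equation}\label{kl}
\psi'\big(\rho(\R(\theta))\big)\,\|\nR(\theta)\|\ge1\quad\text{whenever }\theta\in K\text{ and }\R(\theta)\notin V.
\end{equation}
\end{definition}

\paragraph{Known length bounds}~\\
Inequalities of this type bound the length of gradient curves \cite{Kurdyka}. Absil, Mahony and Andrews \cite{AMA} treated line-search iterates by a telescoping sum, which applies once the values are near their limit. Josz \cite[Propositions 5, 7 and 8]{Josz} extended the inequality across several critical values. With Jensen's inequality he obtained length bounds in terms of their number, for curves and for small time steps; see \cite{JLL} for momentum methods. The main theorem of \cite{Bensaid} is a bound of this kind for EIA, whose time steps need not be small.

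\begin{theorem}[{\cite[Lemma 3.2 and Theorem 3.1]{Bensaid}}]\label{target}
Let $\R$ be analytic and radially unbounded, let $(\theta_k)$ be generated by EIA, and let $K$ be the closure of $\{\theta_k:k\ge0\}+B(0,1)$. Then $s$ is finite and there is a desingularizing function $\phi$ on $K$ with the following property. If $n\ge1$ and $\|\nR(\theta_k)\|>\eps>0$ for all $k<n$, then for some $\tilde s\le2s-1$ and all $d\in(0,1)$,
\begin{equation}\label{printed}
\sum_{k=0}^{n-1}\ell_k\le\frac{\tilde s+1}{d\lambda}\,\phi\Big(\frac{\R(\theta_0)-\R(\theta_n)}{\tilde s+1}\Big)+(\tilde s+1)\sqrt{\frac{\Delta}{\lambda\min_{k<n}\eta_k}}.
\end{equation}
Moreover, for some $\alpha\in(0,\frac12]$ and $\delta,C_1,C_2,C_3>0$, the factor $\phi(\cdot)$ can be replaced by $C_1(\frac{\Delta}{2s})^\alpha$ if $\frac{\Delta}{2s}\le\delta$, and by $C_2(\frac{\Delta}{2s}-\delta)+C_3$ otherwise.
\end{theorem}

The proof in \cite{Bensaid} cuts the trajectory at the critical values and at the midpoints between them. It telescopes on each piece, in two cases, and applies subadditivity. Pieces that start on a cut are handled by a four-part perturbation argument, which costs the factor $d$. Jensen's inequality then reassembles the pieces.

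The aim of this note is to replace all these operations by one remark: \emph{the steps whose range of values stays within distance $h$ of $V$ decrease $\R$ by at most $2sh$ in total.}
\begin{itemize}
\item In Section \ref{analytic} we prove Theorem \ref{target}, with $d=1$ and without the last term of \eqref{printed}. The choice of $\phi$ matters, because that term is derived in \cite{Bensaid} with an inverted time step. We also prove the corrected bound, which holds for every desingularizing function.
\item Section \ref{smooth} is an independent complement. It shortens the argument for the other result of \cite{Bensaid}, on $(L_0,L_1)$ smooth functions, and accounts for the memory of the backtracking.
\end{itemize}

\section{EIA on analytic functions}\label{analytic}

Throughout this section, $\R$ is analytic and radially unbounded. The first two lemmas are standard preparation. The length bound itself comes from Lemmas \ref{onestep} and \ref{sorting}.

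\subsection{Time steps of EIA}

The computation below is that of \cite[Lemma 3.1]{Bensaid}. Let $L>0$ be a Lipschitz constant of $\nR$ on the compact set $\mathcal{S}$.

\begin{lemma}\label{steps}
The backtracking terminates, and $\eta_k\ge\min\big\{\eta_{init},\frac{2(1-\lambda)}{f_1(1+2\lambda)L}\big\}$ for all $k$. Every cluster point of $(\theta_k)$ is critical.
\end{lemma}

\begin{proof}
Let $\theta\in\mathcal{S}$ and $g=\nR(\theta)\ne0$. As long as the segment $[\theta,\theta-\eta g]$ lies in $\mathcal{S}$,
\[
\R(\theta)-\R(\theta-\eta g)\ge\eta(1-L\eta/2)\|g\|^2,\qquad\|\nR(\theta-\eta g)\|\le(1+L\eta)\|g\|.
\]
The segment lies in $\mathcal{S}$ for small $\eta>0$, and by the first inequality it cannot leave before $\eta=2/L$. So \eqref{eia} holds whenever $1-L\eta/2\ge\lambda(1+L\eta)$, that is, $\eta\le\frac{2(1-\lambda)}{(1+2\lambda)L}$. The bound on $\eta_k$ follows by induction. Since $\lambda\sum\eta_k\|\nR(\theta_k)\|^2\le\Delta$, the gradients tend to zero.
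\end{proof}

From now on, $K$ is any compact set containing the iterates, for example $\mathcal{S}$ or the set in Theorem \ref{target}. It meets $\mathcal{C}$ by Lemma \ref{steps}.

\subsection{\L{}ojasiewicz inequality on a compact set}

The next lemma is the usual covering argument; compare \cite[Lemma 6]{BST}.

\begin{lemma}\label{global}
The set $V$ is finite, and $\psi(x)=cx^\alpha/\alpha$ is desingularizing on $K$ for some $c>0$ and $\alpha\in(0,\frac12]$.
\end{lemma}

\begin{proof}
Cover $\mathcal{C}\cap K$ by finitely many neighborhoods $U_j$ given by Theorem \ref{loj} at points $x_j\in\mathcal{C}\cap K$, with exponents $\alpha_j$. A critical point in $U_j$ has value $\R(x_j)$, so $V$ is finite.

Let $\alpha=\min_j\alpha_j$. We need $\rho(\R)^{1-\alpha}\le c\|\nR\|$ on $K$ for large $c$. This holds on $K\cap U_j$ because $\rho(\R)\le|\R-\R(x_j)|$ and $\rho(\R)^{\alpha_j-\alpha}$ is bounded on $K$. It holds on the compact set $K\setminus\bigcup_jU_j$ because $\|\nR\|$ is bounded away from zero there.
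\end{proof}

\subsection{Estimate of one step}

Let $\psi$ be \emph{any} desingularizing function on $K$. Fix $n\ge1$ such that $\nR(\theta_k)\ne0$ for $k<n$, and put $W=\R(\theta_0)-\R(\theta_n)$. To the step $k<n$ we attach an interval and a height:
\[
I_k=[\R(\theta_{k+1}),\R(\theta_k)],\qquad h_k=\max_{t\in I_k}\rho(t).
\]
These intervals have disjoint interiors, and their lengths $w_k>0$ add up to $W$. As $V$ is finite, $h_k>0$. We call the step \emph{regular} if $\rho$ equals $h_k$ at an endpoint of $I_k$, and a \emph{transition} otherwise.

If $s\ge2$, let $\gamma$ be a quarter of the smallest gap between two points of $V$, and set
\[
A=\max\{\psi'(\gamma),\,\diam(K)/\gamma\}.
\]
If $s=1$, set $A=0$.

\begin{lemma}\label{onestep}
A regular step satisfies $\lambda\ell_k\le w_k\psi'(h_k)$. There are at most $s-1$ transitions, and each satisfies $\lambda\ell_k\le Aw_k$.
\end{lemma}

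\begin{proof}
By \eqref{eia} and \eqref{kl},
\begin{equation}\label{endpoint}
\lambda\ell_k\le w_k\,\psi'(\rho(t))\quad\text{for each endpoint $t\notin V$ of $I_k$.}
\end{equation}
This gives the first claim. For a transition, the interior of $I_k$ contains a local maximum of $\rho$, which is one of the $s-1$ midpoints between consecutive points of $V$. This bounds the number of transitions and shows that $h_k\ge2\gamma$. If $w_k\le\gamma$, then $\rho\ge\gamma$ on $I_k$ and \eqref{endpoint} gives $\lambda\ell_k\le w_k\psi'(\gamma)$. If $w_k>\gamma$, then $\lambda\ell_k\le\diam K\le Aw_k$.
\end{proof}

\subsection{Sorting the steps}

The following lemma is a discrete instance of the classical rearrangement, or bathtub, principle \cite[Theorem 1.14]{LL}. I am not aware of an earlier use of it for these length bounds.

\begin{lemma}\label{sorting}
We have $\displaystyle\sum_{k=0}^{n-1}w_k\psi'(h_k)\le2s\,\psi\Big(\frac{W}{2s}\Big)$.
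\end{lemma}

\begin{proof}
Relabel the intervals so that $h_1\le\dots\le h_n$. Put $x_0=0$ and $x_j=(w_1+\dots+w_j)/(2s)$. The intervals $I_1,\dots,I_j$ have disjoint interiors and lie in $V+[-h_j,h_j]$, a set of measure at most $2sh_j$. Hence $x_j\le h_j$, and concavity gives
\[
w_j\psi'(h_j)\le2s\,(x_j-x_{j-1})\,\psi'(x_j)\le2s\,\big(\psi(x_j)-\psi(x_{j-1})\big).
\]
Sum over $j$, and use $x_n=W/(2s)$ and $\psi(0)\ge0$.
\end{proof}

\subsection{Results}

Let $\eta_{\min}$ and $\eta_{\max}$ be the smallest and the largest of $\eta_0,\dots,\eta_{n-1}$.

\begin{theorem}\label{main}
For every desingularizing function $\psi$ on $K$,
\begin{equation}\label{bound}
\sum_{k=0}^{n-1}\ell_k\le\frac{2s}{\lambda}\,\psi\Big(\frac{W}{2s}\Big)+\min\bigg\{\frac{AW}{\lambda},\ \sqrt{\frac{(s-1)\,\eta_{\max}W}{\lambda}}\bigg\}.
\end{equation}
In particular, the desingularizing function $\phi(x)=\psi(x)+Ax$ satisfies
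\begin{equation}\label{clean}
\sum_{k=0}^{n-1}\ell_k\le\frac{2s}{\lambda}\,\phi\Big(\frac{\R(\theta_0)-\R(\theta_n)}{2s}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{onestep} and \ref{sorting}, the regular steps contribute at most the first term of \eqref{bound}, and the transitions at most $AW/\lambda$. Also $\ell_k^2\le\eta_kw_k/\lambda$ by \eqref{armijo}. The Cauchy--Schwarz inequality over the at most $s-1$ transitions then gives the other member of the minimum. Finally, $\phi$ is concave with $\phi'\ge\psi'$, so it is desingularizing, and $2s\,\phi(\frac W{2s})=2s\,\psi(\frac W{2s})+AW$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{target}]
Take $\psi$ from Lemma \ref{global}, so that $\phi(x)=cx^\alpha/\alpha+Ax$ depends only on $\R$ and $K$. Then \eqref{clean} implies \eqref{printed} with $\tilde s=2s-1$. For any $\delta>0$,
\[
\phi(x)\le(c/\alpha+A\delta^{1-\alpha})\,x^\alpha\quad(x\le\delta),\qquad
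\phi(x)\le\phi'(\delta)(x-\delta)+\phi(\delta)\quad(x>\delta).
\]
Since $W\le\Delta$ and $\phi$ is increasing, the last assertion follows.
\end{proof}

The two corollaries of \cite{Bensaid} follow in the usual way. Let $\eta^*>0$ be any lower bound on the time steps, such as the one in Lemma \ref{steps}.

\begin{corollary}\label{complexity}
If $\|\nR(\theta_k)\|>\eps$ for all $k<n$, then
\[
n\le\frac{2s}{\lambda\eta^*\eps}\,\phi\Big(\frac{\Delta}{2s}\Big)
\qquad\text{and}\qquad
n\le s-1+\frac{2s}{\lambda\eta^*\eps}\,\psi\Big(\frac{\Delta}{2s}\Big).
\]
\end{corollary}

\begin{proof}
Each step has length at least $\eta^*\eps$. For the first bound, use \eqref{clean}. For the second, apply Lemmas \ref{onestep} and \ref{sorting} to the regular steps, of which there are at least $n-(s-1)$.
\end{proof}

\begin{corollary}
The iterates converge to a critical point, and $\min_{k<n}\|\nR(\theta_k)\|=o(1/n)$.
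\end{corollary}

\begin{proof}
By \eqref{clean}, $\sum\ell_k<\infty$. So the iterates converge, and the limit is critical by Lemma \ref{steps}. As in \cite{Josz}, we have $\frac n2\,\eta^*\min_{k<n}\|\nR(\theta_k)\|\le\sum_{k\ge\lfloor n/2\rfloor}\ell_k\to0$.
\end{proof}

\begin{remark}[The transition term]
The last term of \eqref{printed} is obtained in \cite{Bensaid} from $\ell_k^2\le w_k/(\lambda\eta_k)$, whereas \eqref{armijo} gives $\ell_k^2\le\eta_kw_k/\lambda$. Once corrected, and with $\tilde s=2s-1$, this term reads $2s\sqrt{\eta_{\max}\Delta/\lambda}$. Inequality \eqref{bound} proves the corrected estimate for every desingularizing function, including the one built in \cite{Bensaid}, and lowers the factor $2s$ to $\sqrt{s-1}$. It also gives \eqref{printed} as printed, for every such function, when $(s-1)\eta_{\min}\eta_{\max}\le4s^2$. This covers all runs with time steps at most $4$.
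\end{remark}

\begin{remark}[The choice of $\phi$]
Our $\phi$ involves $\diam K$. For unrestricted time steps, \eqref{printed} can fail if $\phi$ is an arbitrary desingularizing function. Let $T$ be a large odd multiple of $\pi$, and take
\[
\R(\theta)=\cos\theta+T^{-6}\theta^2(\theta-T)^2,\qquad\theta_0=\frac1T,\qquad\eta_{init}=\frac{T-\theta_0}{|\R'(\theta_0)|}\sim T^2 .
\]
The first trial point is the global minimizer $T$. It is accepted, since $\R'(T)=0$, $w_0\to2$ and $\ell_0|\R'(\theta_0)|\to1$ as $T\to\infty$. On $K=[\theta_0-1,\theta_0+1]\cup[T-1,T+1]$ we have $\frac12\le|\R''|\le2$. So the critical points in $K$ are $0$ and $T$, and $s=2$. At a point of $K$ at distance $u$ from $\{0,T\}$, we have $|\R'|\ge u/2$ and $\rho(\R)\le u^2$. Thus $4\sqrt x$ is desingularizing for all large $T$. So is its affine continuation beyond a fixed $\delta$, which is the form used in \cite{Bensaid}. With either function, $n=1$ and $d$ fixed, the right side of \eqref{printed} stays bounded, while $\ell_0=T-1/T$ does not.
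\end{remark}

\section{A complement on generalized smoothness}\label{smooth}

In this section $\R$ is twice differentiable and $(L_0,L_1)$ smooth \cite{Zhang}, that is, $\|\nabla^2\R\|\le L_0+L_1\|\nR\|$ with $L_0\ge0$ and $L_1>0$. The backtracking with memory tests only \eqref{armijo}. Other analyses of Armijo's rule under such assumptions are given in \cite{HYLH,VB}. For $z>0$, define the nondecreasing function
\[
r(z)=\frac1{L_1}\ln\frac{L_0+(2-\lambda)L_1z}{L_0+L_1z}.
\]

\subsection{Accepted steps}

We use Gronwall's inequality as in \cite[Lemma 2.1]{Bensaid}. Bounding the slope directly makes Lemmas 2.2 and 2.3 of that paper unnecessary.

\begin{lemma}\label{radius}
If $z=\|\nR(\theta_k)\|>0$, every trial step of length at most $r(z)$ satisfies \eqref{armijo}.
\end{lemma}

\begin{proof}
Put $u=\nR(\theta_k)/z$, $p(t)=\|\nR(\theta_k-tu)-\nR(\theta_k)\|$ and $q=L_0+L_1(z+p)$. The Hessian at $\theta_k-tu$ has norm at most $q(t)$. Hence $q(t)\le q(0)+L_1\int_0^tq$, and so $q(t)\le q(0)e^{L_1t}$. For $0\le t\le r(z)$ this yields $p(t)\le(1-\lambda)z$, and therefore $\frac{d}{dt}\R(\theta_k-tu)\le-z+p(t)\le-\lambda z$.
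\end{proof}

\subsection{Iteration count}

\begin{theorem}\label{second}
Let $\bar\eta=r(\eps)/(f_1\eps)$ and $\kappa=\min\{1,f_2-1\}$. Let $m_0\ge0$ be the least integer with $f_2^{m_0}\eta_{init}\ge\bar\eta$. If $n\ge1$ and $\|\nR(\theta_k)\|>\eps$ for all $k<n$, then
\[
n<m_0+\frac{f_1\Delta}{\kappa\lambda\,\eps\,r(\eps)}.
\]
\end{theorem}

\begin{proof}
A step with $\eta_k\ge\bar\eta$ has $w_k>\lambda\bar\eta\eps^2$. Group the other steps into maximal consecutive blocks, opening a new block at each step that follows a rejected trial. Without a rejection the time step is multiplied by $f_2$. So every block opens with a rejection, except possibly one that starts at $k=0$ and has at most $m_0$ steps.

Suppose a block of $m$ steps opens with a rejection at index $j$. Then $f_2^{m-1}\eta_j<\bar\eta$, and Lemma \ref{radius} gives $\ell_j>r(\eps)/f_1=\bar\eta\eps$. By Bernoulli's inequality,
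\[
w_j\ge\lambda\ell_j^2/\eta_j>f_2^{m-1}\lambda\bar\eta\eps^2\ge m\kappa\lambda\bar\eta\eps^2 .
\]
Adding the decreases gives $\Delta>(n-m_0)\kappa\lambda\bar\eta\eps^2$.
\end{proof}

\begin{remark}
If $f_2\ge2$ and $\eta_{init}\ge\bar\eta$, this is exactly the bound of \cite[Theorem 2.1]{Bensaid}. For other parameters it is weaker than the bound stated there, whose proof uses $f_1\ell_k\ge r(\|\nR(\theta_k)\|)$ even when no trial was rejected. Some correction is necessary: as $\eta_{init}\to0$, any fixed number of iterates stay arbitrarily close to $\theta_0$.
\end{remark}

\section{Conclusion}

Two points summarize the analysis of EIA.
\begin{itemize}
\item The length bound follows from a one-step estimate and one telescoping sum, taken in order of height. Steps that meet or cross a critical value need no separate treatment.
\item The factor $d$ disappears, and the transitions cost at most $s-1$ iterations. This removes the term in $(\eta^*)^{-3/2}$ from the complexity bound of \cite{Bensaid}, where a better treatment of the transitions was left for future work.
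\end{itemize}

\end{document}
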